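# A Short Proof of the Performance Certificates for MPC with Multiple Constraint Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the horizon-explicit suboptimality certificate of do Nascimento, Wang, Papachristodoulou and Margellos for Model Predictive Control (MPC) with a control-invariant near-term constraint set and a larger tail set. Under their well-posedness, cost-controllability and constraint-gap assumptions, we obtain the same constant. The proof replaces one state constraint by an exact penalty, after which the usual shifted trajectory is feasible and its cost gives the certificate. Reversing the shift gives their lower-bound certificate under their minimum-rate assumption. The resulting closed-loop lower bound requires neither a positive upper certificate nor continuity of the value function. A linear example shows that the upper certificate can be attained.

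## I. Introduction

Model Predictive Control (MPC) [2] computes a feedback law from finite-horizon problems, while its performance is measured over an infinite horizon. Suboptimality analysis relates these two costs.

Early performance bounds for linear systems appear in [3], and stability of nonlinear MPC without a local control Lyapunov function was established in [4]. Relaxed Dynamic Programming (RDP) [5] was used in [6] to turn a one-step decrease of the value function into a closed-loop bound. Sharper estimates followed in [7], and general terminal costs were treated in [8]. More recently, [9] interpreted an optimized tail as a terminal cost, and [10] characterized cost descent by comparing value functions at consecutive horizons.

Safety-critical applications motivate enforcing a safe set on the first predictions only. This was analyzed in [11] and extended to two nested constraint sets in [1]. The main result there, [1, Theorem 1], is an RDP certificate that is explicit in both horizons. Its proof, the only one known to us, is elementary but indirect, because the standard shifted trajectory [12] may be infeasible. It reduces the decrease of the value function to a difference of auxiliary value functions, splits that difference in two, and estimates the parts separately. The companion lower bound uses a second sequence of lemmas and a Lyapunov argument.

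Our starting point is that the shifted trajectory can violate only one constraint, whose price is known exactly. Exact penalties are familiar from soft-constrained MPC [13], and [14] uses one on a terminal constraint to bound the cost of an infeasible shifted candidate. The price we need is a value-function gap already introduced in [1]. What we add is that this gap, placed in the objective, is itself an exact penalty, with no multipliers or regularity conditions.

This note offers three contributions. First, we prove [1, Theorem 1] from this identity and a single candidate trajectory. Second, we obtain [1, Theorem 2] by reversing the shift, and remove the stability and continuity hypotheses from the closed-loop lower bound of [1, Proposition 1]. Third, we show that the upper certificate is attained in a linear example. The controller and both certificate formulas are due to [1]. Our proofs invoke no result from [1] or elsewhere.

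Section II states the problem and Section III gives the RDP bounds. Sections IV and V treat the upper and lower certificates, Section VI contains examples, and Section VII concludes. Proofs are collected in the Appendix.

## II. Problem Formulation

Let $x_{k+1}=f(x_k,u_k)$, with inputs in $\mathcal U$, stage cost $l$, and state-constraint sets $\mathcal X_1\subseteq\mathcal X_2$. A *trajectory* consists of states $y_n$ and inputs $v_n\in\mathcal U$ with $y_{n+1}=f(y_n,v_n)$. We denote its stage costs by $c_n=l(y_n,v_n)$.

Fix horizons $2\le\tilde N\le N$ and set $m:=N-\tilde N$. The heterogeneously constrained problem of [1] is

$$
V_N^{\tilde N}(x):=\min\Big\{\sum_{n=0}^{N-1}c_n:\ y_0=x,\ \ y_1,\dots,y_{m+1}\in\mathcal X_1,\ \ y_{m+2},\dots,y_N\in\mathcal X_2\Big\}. \tag{1}
$$

The assumptions also involve the uniformly constrained problem

$$
V_g(x):=\min\Big\{\sum_{n=0}^{g-1}c_n:\ y_0=x,\ \ y_1,\dots,y_g\in\mathcal X_2\Big\},\qquad g\ge1. \tag{2}
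$$

In particular, $V_{\tilde N}^{\tilde N}$ is obtained from $V_{\tilde N}$ by adding the constraint $y_1\in\mathcal X_1$. The following two assumptions are in force throughout.

**Assumption 1 (Nonnegative cost).** The function $l$ is finite and nonnegative on $\mathcal X_2\times\mathcal U$.

**Assumption 2 (Well-posedness).** Every $x\in\mathcal X_1$ admits $u\in\mathcal U$ with $f(x,u)\in\mathcal X_1$. For initial states in $\mathcal X_1$, the minima in (1) and (2) are attained at every horizon used below.

The continuity, positive definiteness and compactness also assumed in [1] are not needed.

For each $x_k\in\mathcal X_1$, select an optimizer $x_h^*(\cdot|x_k),u_h^*(\cdot|x_k)$ of (1), and call its stage costs $\lambda_0,\dots,\lambda_{N-1}$. The feedback $\mu(x_k):=u_h^*(0|x_k)$ produces the closed loop $x_{k+1}=f(x_k,\mu(x_k))$, which stays in $\mathcal X_1$. Its cost is

$$
J_\infty^{N,\tilde N}(x_0):=\sum_{k=0}^\infty l(x_k,\mu(x_k))\in[0,\infty].
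$$

We abbreviate $V:=V_N^{\tilde N}$ and $J:=J_\infty^{N,\tilde N}$, and use the convention $0\cdot\infty=0$.

## III. Closed-Loop Bounds from Relaxed Dynamic Programming

One-step bounds on the decrease of $V$ give closed-loop bounds as follows.

**Lemma 1.**

(i) Let $\alpha\in[0,1]$. If

$$
V(x_k)-V(x_{k+1})\ge\alpha\lambda_0\quad\text{for all }x_k\in\mathcal X_1, \tag{3}
$$

then $\alpha J\le V$ on $\mathcal X_1$.

(ii) Let $\omega\in[0,1)$. If

$$
V(x_k)-V(x_{k+1})\le(1-\omega)\lambda_0\quad\text{for all }x_k\in\mathcal X_1, \tag{4}
$$

then $J\ge V/(1-\omega)$ on $\mathcal X_1$.

Part (i) is the telescoping argument of [6, Proposition 2.2]. Part (ii) appears in [1, Proposition 1] with two further hypotheses: that (3) holds with $\alpha>0$, and that $V$ is continuous at the origin. We avoid both by using the closed loop itself as a feasible trajectory for (1).

## IV. Closed-Loop Performance Upper Bound

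### A. The last near-term constraint as an exact penalty

For $y\in\mathcal X_1$, the price of remaining in $\mathcal X_1$ for one more step is

$$
\Delta(y):=V_{\tilde N}^{\tilde N}(y)-V_{\tilde N}(y)\in[0,\infty).
$$

Charging this price in place of the constraint $y_{m+1}\in\mathcal X_1$ leaves the value of (1) unchanged.

**Lemma 2 (Exact penalty).** For every $x\in\mathcal X_1$,

$$
V(x)=\min\Big\{\sum_{n=0}^{N-1}c_n+\Delta(y_m):\ y_0=x,\ \ y_1,\dots,y_m\in\mathcal X_1,\ \ y_{m+1},\dots,y_N\in\mathcal X_2\Big\}. \tag{5}
$$

The minimum is attained by following any optimizer of (1) for $m$ steps, and then any optimizer of $V_{\tilde N}(y_m)$.

In (5), the switch from $\mathcal X_1$ to $\mathcal X_2$ occurs one step earlier than in (1). These are the constraints that a shifted trajectory satisfies.

### B. Explicit horizon dependence of $\alpha$

Let $x_s:=x_h^*(m+1|x_k)$ be the last prediction constrained to $\mathcal X_1$. Let $z$ be the terminal state of a selected optimizer of $V_{\tilde N-1}(x_s)$, written $x_d^*(\tilde N-1|x_s)$ in [1]. If (1) has a unique optimizer, $z$ is simply its terminal state.

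**Assumption 3 (Maximum rate of cost controllability).** There are $C_1\ge1$, $C_2\ge0$ and $\sigma_1,\sigma_2\in[0,1)$ such that, for all $x_k\in\mathcal X_1$, the minimum $V_1(z)$ is attained and

$$
\lambda_m\le C_1\sigma_1^m\lambda_0,\qquad
V_{\tilde N}(x_s)\le C_2\lambda_m\sum_{i=1}^{\tilde N}\sigma_2^i,\qquad
V_1(z)\le C_2\lambda_m\sigma_2^{\tilde N}. \tag{6}
$$

These are three instances of [1, Assumption 3]: its stage-cost bound at $n=m$, and its tail bound at $(n,g)=(0,\tilde N)$ and $(\tilde N-1,1)$.

**Theorem 1.** Let Assumptions 1–3 hold, and suppose that a finite $\delta\ge0$ satisfies

$$
V_{\tilde N}^{\tilde N}(x_s)-V_{\tilde N}(x_s)\le\delta\,V_{\tilde N}(x_s)\quad\text{for all }x_k\in\mathcal X_1. \tag{7}
$$

Then (3) holds with

$$
\alpha=1-C_1C_2\,\sigma_1^{N-\tilde N}\sigma_2\left(\delta\,\frac{1-\sigma_2^{\tilde N}}{1-\sigma_2}+\sigma_2^{\tilde N-1}\right). \tag{8}
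$$

If $\alpha\in[0,1]$, then $\alpha J_\infty^{N,\tilde N}(x_k)\le V_N^{\tilde N}(x_k)$ for all $x_k\in\mathcal X_1$.

This is [1, Theorem 1], which is stated there for $\tilde N\le N-1$. The proof evaluates (5) at the shifted optimal trajectory. The two terms in the parentheses of (8) correspond to the penalty and to the appended stage.

For comparison, the proof in [1] establishes a tail identity (its Lemma 3), a reduction to $V_{\tilde N}^{\tilde N}-V_{\tilde N-1}$ (its Lemma 4), and a horizon-extension estimate for $V_{\tilde N}-V_{\tilde N-1}$ (its Lemma 6). Here the single partial minimization behind Lemma 2 takes the place of these three lemmas, and value functions of different prediction horizons are never compared.

## V. Closed-Loop Performance Lower Bound

Let $\lambda_n^+$ be the stage costs of the selected optimizer of (1) at $x_{k+1}$, and set $x_p:=x_h^*(m|x_{k+1})$. Let $\tau$ be the last stage cost of a selected optimizer of $V_{\tilde N}(x_p)$.

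**Assumption 4 (Minimum rate of cost controllability).** There are $C_3\in(0,1]$, $C_4>0$, $\sigma_3,\sigma_4\in(0,1)$ and $\kappa\ge0$ such that, for all $x_k\in\mathcal X_1$,

$$
\tau\ge C_4\sigma_4^{\tilde N}\lambda_m^+,\qquad
\lambda_m^+\ge C_3\sigma_3^m\lambda_0^+,\qquad
\lambda_0^+\ge\kappa\lambda_0. \tag{9}
$$

These inequalities are contained in [1, Assumption 4].

**Theorem 2.** Let Assumptions 1, 2 and 4 hold. Then (4) holds with

$$
\omega=C_3C_4\,\kappa\,\sigma_3^{N-\tilde N}\sigma_4^{\tilde N}.
$$

If $\omega<1$, then $J_\infty^{N,\tilde N}(x_k)\ge V_N^{\tilde N}(x_k)/(1-\omega)$ for all $x_k\in\mathcal X_1$.

The formula for $\omega$ is that of [1, Theorem 2]. Its proof reuses Lemma 2, so no counterpart of [1, Lemmas 7 and 8] is required. When both theorems apply with $\alpha>0$ and $\omega<1$, we recover the two-sided estimate

$$
\frac{V}{1-\omega}\le J\le\frac{V}{\alpha}\quad\text{on }\mathcal X_1 .
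$$

## VI. Examples

The examples are not used in the proofs. In both, $x=(p,q)\in\mathbb R^2$ and $\mathcal U=[-1,1]$.

### A. Attainment of the upper certificate

Take $\mathcal X_1=[0,1]\times\{0\}$, $\mathcal X_2=[-1,1]^2$, and

$$
f(x,u)=\big(\tfrac14p,\ \tfrac14p+\tfrac12q-u\big),\qquad l(x,u)=|p|+|q|+4|u|.
$$

The quantity $w=p+q$ satisfies $w^+=w/2-u$ and $l\ge w+4|u|$. An input $u$ therefore costs $4|u|$ and lowers the sum of later values of $w$ by at most $2|u|$. Zero input keeps $[0,1]^2$ invariant and gives $l=w$ there. It is thus the unique optimizer of (2) on this square, and $V_g=(2-2^{1-g})w$.

Remaining in $\mathcal X_1$ forces $u=p/4$, at stage cost $2p$. Put $G:=2-2^{2-\tilde N}$. From $x_k=(p,0)$ we obtain $\lambda_n=2\cdot4^{-n}p$ and $x_s=(s,0)$ with $s=\lambda_m/8$. Moreover,

$$
V_{\tilde N}^{\tilde N}(x_s)=(2+G/4)s,\qquad V_{\tilde N}(x_s)=(1+G/2)s,\qquad V_1(z)=2^{1-\tilde N}s.
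$$

Hence (6) and (7) hold with equality for

$$
C_1=1,\quad C_2=\tfrac14,\quad\sigma_1=\tfrac14,\quad\sigma_2=\tfrac12,\quad\delta=\frac{4-G}{4+2G}>0,
$$

and (8) gives $\alpha=1-4^{-m-1}(1-3G/8)$. Direct summation gives $J(x_k)=8p/3$ and

$$
V(x_k)=\tfrac83(1-4^{-m-1})p+4^{-m-1}Gp=\alpha J(x_k).
$$

The certificate is therefore exact in this example for every horizon pair, and neither term in the parentheses of (8) can be omitted in general.

### B. A lower bound without an upper certificate

Take $\mathcal X_1=[-4,4]\times[-1,1]$, $\mathcal X_2=2\mathcal X_1$, $(N,\tilde N)=(3,2)$, and

$$
f(x,u)=Ax:=(4q,\ p/8),\qquad l(x,u)=\|x\|_1+|u|.
$$

Zero input is optimal, and $J$ is finite because $A^2=I/2$. At $x_k=(0,1)$,

$$
V(x_k)-V(x_{k+1})=\|x_k\|_1-\|A^3x_k\|_1=-1.
$$

No $\alpha\ge0$ satisfies (3), so [1, Proposition 1] does not apply. However, $\|Ax\|_1\ge\|x\|_1/8$ gives (9) with $C_3=1$, $C_4=8$ and $\sigma_3=\sigma_4=\kappa=1/8$. Theorem 2 then applies with $\omega=1/512>0$.

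## VII. Conclusion

The last near-term constraint in MPC with two constraint horizons can be exchanged for an exact penalty. Under the assumptions of [1], each horizon-explicit certificate then follows from one shifted trajectory. The closed-loop lower bound holds independently of the upper certificate.

## Appendix

### A. Relaxed Dynamic Programming Proof

**Proof of Lemma 1.** Fix $x_0\in\mathcal X_1$ and write $\ell_k:=l(x_k,\mu(x_k))$.

(i) Summing (3) gives $\alpha\sum_{k<K}\ell_k\le V(x_0)-V(x_K)\le V(x_0)$. Let $K\to\infty$.

(ii) We may assume $J(x_0)<\infty$. The closed loop stays in $\mathcal X_1$, so any $N$ consecutive steps of it are feasible for (1). Hence

$$
0\le V(x_K)\le\sum_{k\ge K}\ell_k\to0 .
$$

Summing (4) gives $V(x_0)-V(x_K)\le(1-\omega)J(x_0)$. Let $K\to\infty$. ∎

### B. Upper-Bound Proofs

**Proof of Lemma 2.** Fix the first $m$ inputs so that $y_0,\dots,y_m\in\mathcal X_1$, as both problems require, and minimize over the remaining $\tilde N$ inputs. Problems (1) and (5) yield, respectively,

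$$
\sum_{n<m}c_n+V_{\tilde N}^{\tilde N}(y_m)
\qquad\text{and}\qquad
\sum_{n<m}c_n+V_{\tilde N}(y_m)+\Delta(y_m).
$$

These are equal by the definition of $\Delta$. The two problems therefore have the same value and the same optimal choices of the first $m$ inputs. In (5), any optimizer of $V_{\tilde N}(y_m)$ completes such a choice optimally. ∎

**Proof of Theorem 1.** Follow the selected optimizers from $x_k$ to $x_s$ and from $x_s$ to $z$. This trajectory is optimal for (1), since re-optimizing a tail cannot raise its cost. Delete its first step and append the step attaining $V_1(z)$.

The result starts at $x_{k+1}$, stays in $\mathcal X_1$ until it reaches $x_s$ after $m$ steps, and stays in $\mathcal X_2$ afterwards. It is thus feasible for (5), and

$$
V(x_{k+1})\le V(x_k)-\lambda_0+V_1(z)+\Delta(x_s).
$$

By (7), (6) and (8),

$$
V_1(z)+\Delta(x_s)\le C_2\lambda_m\Big(\sigma_2^{\tilde N}+\delta\sum_{i=1}^{\tilde N}\sigma_2^i\Big)\le(1-\alpha)\lambda_0 .
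$$

This proves (3), and Lemma 1(i) gives the closed-loop bound. ∎

### C. Lower-Bound Proof

**Proof of Theorem 2.** Follow the selected optimizer of (1) from $x_{k+1}$ to $x_p$, and then the selected optimizer of $V_{\tilde N}(x_p)$. By Lemma 2, the stage costs of this trajectory sum to $V(x_{k+1})-\Delta(x_p)$. Delete its last step, of cost $\tau$, and prepend the step from $x_k$ to $x_{k+1}$, of cost $\lambda_0$.

The first $m+1$ predicted states of the result lie in $\mathcal X_1$ and the others lie in $\mathcal X_2$. It is thus feasible for (1) at $x_k$, and

$$
V(x_k)\le V(x_{k+1})+\lambda_0-\tau-\Delta(x_p).
$$

We have $\Delta(x_p)\ge0$, and (9) gives $\tau\ge\omega\lambda_0$. This proves (4), and Lemma 1(ii) gives the closed-loop bound. ∎
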